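\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assumptionA}{Assumption A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\title[Inner approximation of stopping regions]{Inner approximation of stopping regions without convexity, and rates for the duality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Egami and Koike approximate an optimal stopping region from inside by repeatedly adjoining the maximizers of an error function. Their algorithms need regular points or a convex stopping region, and come with no rate. We remove both requirements for discounted L\'evy processes and jump diffusions with bounded Lipschitz coefficients on $\R^d$, when the reward is the positive part of a $C_b^3$ function. Every near-maximizer of the error function, within an explicit tolerance, is then the center of an explicit ball in the stopping region. Adjoining the near-maximizers makes the duality gap decay polynomially. It is $O(n^{-1/2})$ after $n$ steps for L\'evy processes in every dimension, and a variant gives this rate for finite horizons. We also find sharp rates for two of the original algorithms. The rate is $n^{-2}$ for real L\'evy processes with a Gaussian part and continuous rewards of compact support. It is $n^{-4/(d-1)}$ for uniformly elliptic diffusions with a compact convex stopping region and a smooth nondegenerate reward. For arbitrary Hunt processes and bounded continuous rewards, a relaxed scheme gives an $\eps$-optimal rule in $O(1/\eps)$ steps.
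\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; Duality gap; Inner approximation; Convergence rates; Jump diffusions.}

\section{Introduction}

\subsection{The problem and the goal}
Let $X$ be a Hunt process on a locally compact separable metric space $E$, with semigroup $(P_t)$ and cemetery $\Delta$. We put $X_\infty=\Delta$ and let all functions vanish at $\Delta$. For a bounded continuous reward $g\ge0$, the value function and the stopping region are
\[
v(x)=\sup_\tau\E_x[g(X_\tau)],\qquad \Gamma=\{v=g\}.
\]
For a set $A$, write $T_A=\inf\{t\ge0:X_t\in A\}$ and $H_Ag(x)=\E_x[g(X_{T_A})]$. Following Egami and Koike \cite{EK}, define the \emph{error function} and the \emph{duality gap} by
\[
e_A=g-H_Ag,\qquad D(A)=\sup_E e_A .
\]
Along an increasing sequence of sets we write $e_n=e_{A_n}$, $D_n=D(A_n)$ and $A_\infty=\bigcup_nA_n$. The goal is to build sets $A_n\subset\Gamma$, computing one function $H_{A_n}g$ per step, so that $D_n\to0$ at a known rate.

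\subsection{Motivation and contributions}
The main result of \cite{EK}, Proposition 3.1 there, concerns transient strong Feller processes and rewards vanishing at infinity. It asserts that $D(A_\infty)=0$ if $A_n\subset\Gamma$, if $A_{n+1}\supset\arg\max e_n$, and if each of the sets $A_n$ and $\overline{A_\infty}$ consists of points regular for that set. It gives no rate. Its last hypothesis also needs a correction, as we show in Section \ref{sec:counter}.

The main limitation is that maximizers are the only points known to lie in $\Gamma$. In dimension $d\ge2$ they typically form a polar set, and adjoining them achieves nothing. The algorithms of \cite{EK} therefore assume that every point is regular for itself, or that $X$ is a diffusion with infinite horizon and $\Gamma$ is convex. We prove the following.

\begin{enumerate}
\item \emph{Any dimension and any geometry} (Proposition \ref{prop:main}). Let $X$ be a discounted L\'evy process on $\R^d$, and let $g$ be the positive part of a $C^3_b$ function. For an explicit $\kappa>0$, the recursion
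\[
A_0=\emptyset,\qquad A_{n+1}=A_n\cup\{e_n\ge D_n-\kappa D_n^3\}
\]
stays inside $\Gamma$, and $D_n\le(2\kappa n)^{-1/2}$. The power $3$ cannot be lowered. With modified exponents, the result holds for jump diffusions with bounded Lipschitz coefficients. No convexity, ellipticity, strong Feller property or regularity of points is needed. Corollary \ref{cor:finite} treats finite horizons.

\item \emph{Sharp rates for the infinite-horizon algorithms of \cite{EK}} (Corollaries \ref{cor:points}--\ref{cor:convex}). For real L\'evy processes whose exponent has order $\alpha\in(1,2]$ in the sense of \eqref{eq:psi}, adjoining maximizers gives $D_n=O(n^{-\alpha})$ for every continuous reward of compact support. For discounted uniformly elliptic diffusions with compact convex $\Gamma$ and a smooth nondegenerate reward, taking convex hulls gives $D_n=O(n^{-4/(d-1)})$.

\item \emph{No structural assumption} (Proposition \ref{prop:general}). For every $X$ and $g$ as in Section 1.1, a fixed tolerance $\eps$ gives an $\eps$-optimal rule within $\|g\|/\eps$ steps, where $\|\cdot\|$ is the supremum norm. Here the sets are only guaranteed to lie in $\{v-g\le\eps\}$.
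\end{enumerate}
These rates count evaluations of $H_Ag$. We do not estimate the cost of one evaluation.

Among other recent schemes, Moriarty \cite{Mor} constructs decreasing majorants of $v$ for multidimensional diffusions. Their contact sets lie in $\Gamma$, but each step takes an infimum over a family of Dirichlet problems, and his convergence theorem gives no rate. Wang and Zhou \cite{WZ} obtain the rate $1/n$ for a policy iteration for finite-horizon diffusions; their exercise sets contain $\Gamma$. Goldberg and Chen \cite{GC} obtain the rate $1/n$ for an expansion of the value in discrete time. For the classical obstacle problem, Nochetto, Siebert and Veeser \cite{NSV} locate the contact set from error bounds under a nondegeneracy condition. Result (1) needs no such condition.

Several ingredients have precedents. The auxiliary problem \eqref{eq:z} is Whittle's retirement problem \cite{Whi}. Comparison with translates is a standard tool for obstacle problems (see \cite[Theorem 2]{Mor}), and the motion of regular free boundaries under changes of the obstacle is studied in \cite{SS}. The rate $n^{-2}$ for greedy interpolation of convex functions, which corresponds to Brownian motion, is due to Rote \cite{Rote}. For symmetric processes, adjoining maximizers is a form of $f$-greedy kernel interpolation, whose rates in \cite{SWH} concern targets in the native Hilbert space. The geometric step of Corollary \ref{cor:convex} follows Kamenev's analysis of adaptive polyhedral approximation \cite{Kam}.

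Section \ref{sec:prelim} collects standard facts. Section \ref{sec:main} proves the main result and derives the algorithms and their rates. Section \ref{sec:general} treats general processes and rewards, and Section \ref{sec:examples} gives examples.

\section{Preliminaries}\label{sec:prelim}

We write $B(x,r)$ for the closed ball. The letters $C$ and $c_1,c_2,\dots$ denote positive constants.

The function $v$ is the least excessive majorant of $g$ \cite[Chapter 3]{Shi}. Thus $v(X_t)$ is a bounded right-continuous supermartingale. Call a set \emph{admissible} if it is nearly Borel and finely closed. Closed sets, including $\emptyset$, are admissible. If $A$ is admissible, then $X_{T_A}\in A$ almost surely on $\{T_A<\infty\}$, $e_A=0$ on $A$, and $0\le D(A)\le\|g\|$. By the strong Markov property,
\begin{equation}\label{eq:harm}
\E_x[H_Ag(X_{\tau\wedge T_A})]=H_Ag(x)\quad\text{for every stopping time }\tau.
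\end{equation}
On $E\setminus A$, the function $H_Ag$ is excessive for the process killed at $T_A$, so it is nearly Borel and finely continuous there \cite[Chapter III, \S5]{BG}. Hence $A\cup\{e_A\ge a\}$ is admissible for every $a$.

If moreover $A\subset\Gamma$, then $H_Ag=H_Av$. Optional sampling shows that $H_Ag$ increases with such $A$, and that
\begin{equation}\label{eq:super}
\E_x[H_Ag(X_\tau)]=\E_x[v(X_{\tau+T_A\circ\theta_\tau})]\le H_Ag(x).
\end{equation}

Our main result concerns the solutions in $\R^d$ of
\begin{equation}\label{eq:sde}
Y^x_t=x+\int_0^tb(Y^x_u)\,du+\int_0^t\sigma(Y^x_u)\,dW_u+\int_0^t\!\!\int j(Y^x_{u-},\xi)\,\tilde N(du,d\xi)+J_t .
\end{equation}
Here $W$ is a Brownian motion, $\tilde N$ is a compensated Poisson measure with intensity $du\,\nu(d\xi)$, and $J$ is a compound Poisson process of rate $\lambda_J$; the three are independent. The maps $b$, $\sigma$ (in the Frobenius norm) and $x\mapsto j(x,\cdot)\in L^2(\nu)$ are bounded and Lipschitz. Every L\'evy process arises with constant coefficients. Let $\mathcal L$ be the generator. For a discount rate $q>0$, put
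\begin{gather*}
K=3\Lip(b)+2\Lip(\sigma)^2+2\Lip(j)^2,\qquad \beta=\min\{1,q/K\},\\
\Lambda=1+q+\lambda_J+2\|b\|^2+8\|\sigma\|^2+8\|j\|^2 .
\end{gather*}
For L\'evy processes, $K=0$ and $\beta=1$.

Let $\tau_r=\inf\{t:|Y^x_t-x|>r\}$, where $0<r\le1$, and let $h=r^2/(2\Lambda)$. Doob's inequality bounds $\p(\tau_r\le h)$ by
$\lambda_Jh+r^{-2}\bigl(2\|b\|^2h^2+8(\|\sigma\|^2+\|j\|^2)h\bigr)$.
Since $h\le1$ and $qh\le1$, we obtain
\begin{equation}\label{eq:exit}
\p(\tau_r>h)\ge\frac12,\qquad \E\bigl[1-e^{-q(\tau_r\wedge h)}\bigr]\ge\frac{qr^2}{8\Lambda}.
\end{equation}

\section{Main Result}\label{sec:main}

\subsection{Balls in the Stopping Region}
We work under the following hypothesis.

\begin{assumptionA}
$X$ is the process \eqref{eq:sde} killed at rate $q>0$. The reward is $g=G^+$, where $G\in C_b^3(\R^d)$, that is, $G$ is bounded with three bounded continuous derivatives.
\end{assumptionA}

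By Taylor's formula, $f=(q-\mathcal L)G$ is bounded and Lipschitz. Fix $F>0$ with $\|f\|\le F$ and $|f(x)-f(y)|\le F|x-y|^\beta$. Dynkin's formula gives $q\|G\|\le F$. For $0\le c\le\|g\|$, define
\begin{equation}\label{eq:const}
r(c)=\frac12\Bigl(\frac{qc}{6F}\Bigr)^{1/\beta},\qquad
\delta(c)=\frac{qc\,r(c)^2}{16\Lambda}=\kappa c^{1+2/\beta},\qquad
\kappa=\frac{q}{64\Lambda}\Bigl(\frac{q}{6F}\Bigr)^{2/\beta}.
\end{equation}
Then $r(c)\le qc/(12F)\le1$ and $\delta(c)\le c/16$.

\begin{proposition}\label{prop:main}
Suppose that Assumption A holds.
\begin{enumerate}
\item[(i)] Let $A\subset\Gamma$ be admissible and $c=D(A)$. If $e_A(x)\ge c-\delta(c)$, then $B(x,r(c))\subset\Gamma$.
\item[(ii)] Let $A_0=\emptyset$ and $A_{n+1}=A_n\cup\{e_n\ge D_n-\delta(D_n)\}$. Then $A_n\subset\Gamma$ and
\[
\|v-H_{A_n}g\|=D_n\le\Bigl(\frac{2\kappa n}{\beta}\Bigr)^{-\beta/2},\qquad n\ge1 .
\]
Moreover, $v=H_{A_\infty}g$ and $D(A_\infty)=0$.
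\end{enumerate}
\end{proposition}

The idea is that stopping at a maximizer of $e_A$ would remain optimal even if the amount $D(A)$ were paid upon killing. This surplus pays for a small change of the starting point. We need two lemmas. The first holds for all $X$ and $g$ as in Section 1.1.

\begin{lemma}\label{lem:gap}
Let $A$ be admissible, and put $\ell(A)=\sup_A(v-g)$, with $\ell(\emptyset)=0$. Then
\[
\|v-H_Ag\|=\max\{D(A),\ell(A)\}.
\]
If $A\subset\Gamma$ and $x$ maximizes $e_A$, then $x\in\Gamma$ and
\begin{equation}\label{eq:local}
D(A)\,\p_x(T_A\le t)\le v(x)-P_tv(x),\qquad t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $u=H_Ag$ and $w=v-u\ge0$. Since $w\ge e_A$, and $w=v-g$ on $A$, we have $\|w\|\ge\max\{D(A),\ell(A)\}$. Conversely, let $\tau$ be a stopping time. On $\{\tau<T_A\}$ we have $g(X_\tau)\le u(X_\tau)+D(A)$. On $\{\tau\ge T_A\}$ we have
\[
\E_x[g(X_\tau)\mid\mathcal F_{T_A}]\le v(X_{T_A})\le u(X_{T_A})+\ell(A).
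\]
Taking expectations and using \eqref{eq:harm} gives the reverse inequality.

Now let $A\subset\Gamma$ and $e_A(x)=D(A)$. Then $e_A\le w\le D(A)$, so $w(x)=e_A(x)$, which means $x\in\Gamma$. Since $w=0$ on $A$, \eqref{eq:harm} yields
\[
D(A)\,\p_x(T_A\le t)\le w(x)-\E_x[w(X_{t\wedge T_A})]=v(x)-\E_x[v(X_{t\wedge T_A})]\le v(x)-P_tv(x).\qedhere
\]
\end{proof}

For regular sets, the conclusion $x\in\Gamma$ is \cite[Lemma 3.3]{EK}. Under Assumption A, define for $c\ge0$
\begin{equation}\label{eq:z}
z_c(x)=\sup_\tau\E\bigl[e^{-q\tau}G(Y^x_\tau)+c(1-e^{-q\tau})\bigr]-G(x)
=\sup_\tau\E\int_0^\tau e^{-qt}\bigl(qc-f(Y^x_t)\bigr)dt .
\end{equation}
The second equality is Dynkin's formula. The suprema run over the $[0,\infty]$-valued stopping times of the filtration of $(W,\tilde N,J)$. Every $Y^x$ is strong Markov in this filtration, so the facts of Section \ref{sec:prelim} apply to these times. Replacing $G(Y^x_\tau)$ by $g(Y^x_\tau)$ does not change the first supremum, because $\tau$ may be reset to $\infty$ on $\{G(Y^x_\tau)<0\}$. In particular $z_0=v-G$, and $z_0>0$ outside $\Gamma$.

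The gain process in \eqref{eq:z} is bounded, right-continuous, and left-continuous along stopping times on $[0,\infty]$. For such a process, the first time it meets its Snell envelope is optimal \cite[Chapter II]{ElK}. Thus the entry time of $Y^x$ into $\{z_c=0\}$ attains \eqref{eq:z}.

\begin{lemma}\label{lem:shift}
Under Assumption A, if $0\le c'\le c$ and $3F|x-y|^\beta\le q(c-c')$, then $z_{c'}(y)\le z_c(x)$.
\end{lemma}

\begin{proof}
Let $Z=Y^x-Y^y$. By the second expression in \eqref{eq:z} and the choice of $F$, it suffices to show that for every $\tau$,
\begin{equation}\label{eq:couple}
\E\int_0^\tau e^{-qt}|Z_t|^\beta dt\le3|x-y|^\beta\,\E\int_0^\tau e^{-qt}dt .
\end{equation}
Put $R_t=|Z_t-Z_0|^2+|Z_0|^2$, so that $|Z_t|^2\le2R_t$. By It\^o's formula, the drift of $R$ is at most
\[
2\Lip(b)\,|Z_t-Z_0|\,|Z_t|+\bigl(\Lip(\sigma)^2+\Lip(j)^2\bigr)|Z_t|^2\le KR_t .
\]
Hence $e^{-Kt}R_t$ is a supermartingale. Let $Q=R^{\beta/2}$. By Jensen's inequality and $\beta K\le q$, the process $e^{-qt/2}Q_t$ is a supermartingale. Integrating by parts, so is $e^{-qt}Q_t+\frac q2\int_0^te^{-qu}Q_u\,du$. Since $Q_t\ge Q_0=|x-y|^\beta$, for bounded $\tau$ we get
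\[
\frac q2\,\E\int_0^\tau e^{-qt}Q_t\,dt\le Q_0-\E[e^{-q\tau}Q_\tau]\le qQ_0\,\E\int_0^\tau e^{-qt}dt .
\]
Now \eqref{eq:couple} follows from $|Z_t|^\beta\le\sqrt2\,Q_t$ and monotone convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
(i) If $c=0$, the claim is contained in Lemma \ref{lem:gap}. Let $c>0$ and $r=r(c)$. Since $g(x)\ge e_A(x)>0$, we have $G(x)=g(x)$. Insert the bound $G\le H_Ag+c$ into the expectation in \eqref{eq:z} and use \eqref{eq:super}. This gives
\begin{equation}\label{eq:upper}
z_c(x)\le H_Ag(x)+c-g(x)\le\delta(c).
\end{equation}
Suppose that some $y\in B(x,r)$ lies outside $\Gamma$. We have $3F(2r)^\beta=qc/2$. Lemma \ref{lem:shift} therefore gives $z_{c/2}\ge z_0(y)>0$ throughout $B(x,r)$. So the optimal time $\tau^*$ for $z_{c/2}(x)$ satisfies $\tau^*\ge\tau_r$. Using $\tau^*$ in the problem $z_c(x)$, and then \eqref{eq:exit}, we obtain
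\begin{equation}\label{eq:lower}
z_c(x)\ge z_{c/2}(x)+\frac c2\,\E[1-e^{-q\tau^*}]>\frac c2\cdot\frac{qr^2}{8\Lambda}=\delta(c).
\end{equation}
This contradicts \eqref{eq:upper}.

(ii) By induction and (i), each $A_n$ is an admissible subset of $\Gamma$. Lemma \ref{lem:gap} gives $\|v-H_{A_n}g\|=D_n$. We have $e_{n+1}=0$ on $A_{n+1}$, and $e_{n+1}\le e_n<D_n-\delta(D_n)$ elsewhere. Thus
\begin{equation}\label{eq:rec}
D_{n+1}\le D_n-\delta(D_n)=D_n\bigl(1-\kappa D_n^{2/\beta}\bigr).
\end{equation}
As long as $D_{n+1}>0$, Bernoulli's inequality gives $D_{n+1}^{-2/\beta}\ge D_n^{-2/\beta}+2\kappa/\beta$, which proves the rate. Finally $T_{A_n}\downarrow T_{A_\infty}$, so $H_{A_n}g\to H_{A_\infty}g$ by right-continuity. Hence $H_{A_\infty}g=v\ge g$.
\end{proof}

\subsection{Algorithms and Their Rates}
The first algorithm needs only one approximate maximizer per step.

\begin{corollary}\label{cor:balls}
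Under Assumption A, let $A_0=\emptyset$. Choose any $x_n$ with $e_n(x_n)\ge D_n-\delta(D_n)$, and put $A_{n+1}=A_n\cup B(x_n,r(D_n))$. Then $A_n\subset\Gamma$. If $g$ vanishes at infinity, then $D_n\to0$. If $g$ has compact support, then $D_n=O(n^{-\beta/d})$.
\end{corollary}

\begin{proof}
The inclusion follows from Proposition \ref{prop:main}(i), so $D_n$ is nonincreasing. While $D_n>\eps$, we have $e_n(x_n)>\eps/2$, so $x_n\in\{g>\eps/2\}\setminus A_n$. These points are $r(\eps)$-separated and lie in a bounded set, so they are finite in number. If $g$ has compact support, there are $O(\eps^{-d/\beta})$ of them.
\end{proof}

Next consider a finite horizon $T$ and a discount rate $q_0\ge0$. With remaining time $s\in[0,T]$, the value is
\[
V(s,x)=\sup_\tau\E\bigl[e^{-q_0(\tau\wedge s)}g(Y^x_{\tau\wedge s})\bigr].
\]
Put $\omega=K+1$ and $q=q_0+\omega$, so that $\beta=1$. Consider the process $\hat Y_t=((s-t)^+,Y^x_{t\wedge s})$ killed at rate $q$, with reward $\hat g(s,x)=e^{-\omega s}g(x)$. Its value function is $e^{-\omega s}V$, so its stopping region is $\Gamma=\{V=g\}$. In the next corollary, $e_n$ and $D_n$ refer to this problem. For $g=G^+$, set
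\[
\hat G(s,x)=e^{-\omega s}G(x),\qquad \hat f(s,\cdot)=e^{-\omega s}(q_0-\mathcal L)G\ \ (s>0),\qquad \hat f(0,\cdot)=qG .
\]
In \eqref{eq:const}, let $F$ bound $\|\hat f\|$ and the Lipschitz constant of $\hat f$ in $x$.

\begin{corollary}\label{cor:finite}
Let $Y$ solve \eqref{eq:sde}, and let $g=G^+$ with $G\in C^3_b(\R^d)$. Put $A_0=\{0\}\times\R^d$, $r_n=r(D_n)$ and $h_n=r_n^2/(2\Lambda)$. Let $A_{n+1}$ be the closure of the union of $A_n$ and all the cylinders
\[
[0,(s-h_n)^+]\times B(x,r_n)\quad\text{with}\quad e_n(s,x)\ge D_n-\kappa D_n^3 .
\]
Then $A_n\subset\Gamma$ and $D_n\le(2\kappa n)^{-1/2}$. The entry time of $A_n$ is $e^{\omega T}D_n$-optimal for $V$.
\end{corollary}

\begin{proof}
Formula \eqref{eq:z} holds for $\hat Y,\hat G,\hat f$. Lemma \ref{lem:shift} holds for two points with the same $s$, by the same proof with $Z_{t\wedge s}$. The function $V$ is nondecreasing in $s$. It is also a supremum of continuous functions, so $\Gamma$ is closed.

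Assume $A_n\subset\Gamma$, and write $c=D_n$, $r=r_n$, $h=h_n$. Let $e_n(s,x)\ge c-\delta(c)$. If $c=0$, then $(s,x)\in\Gamma$, and the cylinder lies in $\Gamma$ by monotonicity. So let $c>0$. If $s\le h$, the cylinder lies in $A_0$. If $s>h$ and the cylinder contains $(s',y)\notin\Gamma$, then $(u,y)\notin\Gamma$ for all $u\in[s-h,s]$. Hence $z_{c/2}>0$ on $[s-h,s]\times B(x,r)$, and $\tau^*\ge\tau_r\wedge h$. By \eqref{eq:exit}, the contradiction between \eqref{eq:upper} and \eqref{eq:lower} persists. Thus $A_{n+1}\subset\Gamma$, and $e_{n+1}\le e_n$.

By \eqref{eq:exit}, the process $\hat Y$ started at $(s,x)$ enters $A_{n+1}$ by time $h$ with probability at least $1/2$. The function $\hat G-H_{A_{n+1}}\hat g$ is at most $c$ everywhere, is at most $0$ on $A_{n+1}$, and equals $e_{n+1}$ at $(s,x)$. Dynkin's formula and \eqref{eq:harm}, at the time $h\wedge T_{A_{n+1}}$, give
\[
e_{n+1}(s,x)\le Fh+\frac c2\le\frac c{24}+\frac c2\le c-\delta(c).
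\]
At all other points, $e_{n+1}\le e_n<c-\delta(c)$. So \eqref{eq:rec} holds and the rate follows. The last claim follows from Lemma \ref{lem:gap}.
\end{proof}

We turn to the algorithms of \cite{EK}. Call an increasing sequence of admissible sets $A_n\subset\Gamma$ \emph{greedy} if each $A_{n+1}$ contains a maximizer $x_n$ of $e_n$. The next result applies to any $X$ and $g$ as in Section 1.1.

\begin{corollary}\label{cor:points}
Suppose that there are $0<\gamma<\alpha$ and $a,p,r_0>0$ such that, for $0<r\le r_0$,
\begin{equation}\label{eq:hit}
\begin{aligned}
\p_x(T_{\{y\}}\le ar^\alpha)&\ge p&&\text{if }\dist(x,y)\le r,\\
\E_x\int_0^1\mathbf 1_{B(y,r)}(X_t)\,dt&\ge pr^\gamma&&\text{if }\dist(x,y)\le r_0 .
\end{aligned}
\end{equation}
Partition $E$ into sets $I_k$ of diameter at most $r_0$, and put $g_k=\sup_{I_k}g$. Then every greedy sequence satisfies
\[
\#\{n:D_n>\eps\}\le C\sum_{k:\,g_k>\eps}(g_k/\eps)^{\gamma/\alpha},\qquad\eps>0,
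\]
where $C$ depends only on $\alpha,\gamma,a,p,r_0$. In particular, $D_n=O(n^{-\alpha/\gamma})$ if $\sum_kg_k^{\gamma/\alpha}<\infty$.
\end{corollary}

\begin{proof}
Fix $k$, and consider only the indices $n$ with $D_n>\eps$ and $x_n\in I_k$. Suppose that there is one. Then $g_k>\eps$, because $D_n\le g(x_n)$. The corresponding points are distinct, since $x_n\notin A_n$. Let $o$ be the first of them. For each later one, let $\rho_n$ be the distance from $x_n$ to its predecessors. Put $r_i=2^{-i}r_0$ and $N_i=\{n:r_i/2<\rho_n\le r_i\}$ for $i\ge0$.

The measure $\pi=\int_0^1P_u(o,\cdot)\,du$ has mass at most $1$. The balls $B(x_n,r_i/4)$, $n\in N_i$, are disjoint, and each has $\pi$-measure at least $p(r_i/4)^\gamma$. Hence $\#N_i\le C2^{i\gamma}$.

For a second bound, let $t=ar_i^\alpha$ and $\phi_t=v-P_tv\ge0$. By \eqref{eq:local} and \eqref{eq:hit}, $\phi_t(x_n)\ge p\eps$ for $n\in N_i$. For $y\in B(x_n,r_i)$ and $\tau=T_{\{x_n\}}\wedge t$, optional sampling gives
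\[
\phi_{2t}(y)\ge\E_y[v(X_\tau)-v(X_{\tau+t})]=\E_y[\phi_t(X_\tau)]\ge p^2\eps .
\]
On the other hand, $o\in\Gamma$, so
\[
\int\phi_{2t}\,d\pi=\int_0^1(P_uv-P_{u+2t}v)(o)\,du\le\int_0^{2t}P_uv(o)\,du\le2t\,g_k .
\]
Using the same disjoint balls, we find $\#N_i\le C(g_k/\eps)2^{-i(\alpha-\gamma)}$. Apply the first bound when $2^{i\alpha}\le g_k/\eps$ and the second otherwise. Both sums are geometric, so $1+\sum_i\#N_i\le C(g_k/\eps)^{\gamma/\alpha}$. Now sum over $k$. The last claim follows because $D_n$ is nonincreasing.
\end{proof}

Let $Y$ be a real L\'evy process with $\E_0[e^{i\xi Y_t}]=e^{-t\Psi(\xi)}$. Suppose that for some $\alpha\in(1,2]$,
\begin{equation}\label{eq:psi}
c_1|\xi|^\alpha\le\operatorname{Re}\Psi(\xi)\le|\Psi(\xi)|\le c_2|\xi|^\alpha\quad\text{for large }|\xi| .
\end{equation}
This holds with $\alpha=2$ whenever $Y$ has a Gaussian part, whatever its jumps.

\begin{corollary}\label{cor:levy}
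Let $X$ be a L\'evy process satisfying \eqref{eq:psi}, killed at rate $q\ge0$. Assume that $\sum_{k\in\mathbb Z}\sup_{[k,k+1]}g^{1/\alpha}<\infty$.
\begin{enumerate}
\item[(i)] The recursion $A_0=\emptyset$, $A_{n+1}=A_n\cup\{x_n\}$, with $x_n\in\arg\max e_n$, is well defined and greedy. Every greedy sequence satisfies $D_n=O(n^{-\alpha})$.
\item[(ii)] If Assumption A holds and $g\not\equiv0$, there is $c_3>0$ such that $\|v-H_Ag\|\ge c_3n^{-\alpha}$ for every set $A$ of at most $n$ points, $n\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Proposition \ref{prop:app}, points are regular and \eqref{eq:hit} holds with $\gamma=1$. For finite $A\subset\Gamma$, the function $H_Ag=H_Av$ is therefore excessive. It is lower semicontinuous, because integrability of $e^{-t\Psi}$ makes $X$ strong Feller. As $g$ vanishes at infinity, $e_A$ has a maximizer. Lemma \ref{lem:gap} and Corollary \ref{cor:points} now apply.

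(ii) Let $c=\|g\|=g(x_*)$. Then $z_c(x_*)=0$, so by Lemma \ref{lem:shift}, $z_{c/2}=0$ on a nondegenerate interval $I$. Some $x\in I$ has $\dist(x,A)>r$, where $r=c_4/n\le1$. Use the entry time of $A$ in \eqref{eq:z}, with $g(Y^x_\tau)$ in place of $G(Y^x_\tau)$. This gives
\[
v(x)-H_Ag(x)\ge G(x)-H_Ag(x)\ge\frac c2\,\E[1-e^{-q\tau_r}].
\]
Pruitt's estimate \cite{Pru} gives $\p(\tau_r\le t)\le Ct\sup_{|\xi|\le1/r}|\Psi(\xi)|\le C'tr^{-\alpha}$. Taking $t=r^\alpha/(2C')$ completes the proof.
\end{proof}

In the last algorithm, a convex body is a compact convex set with nonempty interior. The result applies to the convex hull recursion of \cite[Corollary 3.3]{EK}.

\begin{corollary}\label{cor:convex}
Let $X$ be the process \eqref{eq:sde} killed at rate $q>0$, with $d\ge2$, no jumps, and $\sigma\sigma^\top$ uniformly positive definite. Assume that $\Gamma$ is compact and convex, that $g$ is $C^2$ near $\Gamma$, and that $(q-\mathcal L)g>0$ on $\Gamma$. For a greedy sequence of convex bodies, let $\eta_n$ be the Hausdorff distance between $A_n$ and $\Gamma$. Then
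\[
\eta_n=O(n^{-2/(d-1)}),\qquad D_n=O(n^{-4/(d-1)}).
\]
If $\Gamma$ is a ball, no polytopes in $\Gamma$ with $n$ vertices achieve a better order in either estimate.
\end{corollary}

\begin{proof}
We may assume $D_n>0$ for all $n$: if $D_n=0$, the lower bound below gives $\eta_n=0$. Choose coordinates with $B(0,a)\subset A_0\subset\Gamma\subset B(0,R)$ and $a\le1$. Suppose that $S$ is convex with $A_0\subset S\subset\Gamma$, and let $y\in S$ and $0<\rho\le2R$. Then $S\cap B(y,\rho)$ contains a ball of radius $a\rho/(2R)$, namely $(1-\theta)y+\theta B(0,a)$ with $\theta=\rho/(2R)$.

Apply this with $S=\Gamma$, a point $y$ farthest from $A_n$, and $\rho=\eta_n/2$. We obtain a ball $B(y',r)\subset\Gamma\setminus A_n$ with $r=a\eta_n/(4R)$. By Lemma \ref{lem:gap}, optional sampling, Dynkin's formula and \eqref{eq:exit},
\begin{equation}\label{eq:cvxlow}
D_n\ge(v-H_{A_n}v)(y')\ge g(y')-\E\bigl[e^{-q\tau_r}g(Y^{y'}_{\tau_r})\bigr]\ge c_5\eta_n^2 .
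\end{equation}
Next let $\rho_n=\dist(x_n,A_n)\in(0,\eta_n]$. Apply the same fact with $S=A_n$ and the point of $A_n$ nearest to $x_n$. Then $A_n\cap B(x_n,2\rho_n)$ contains a ball of radius $a\rho_n/(2R)$. For bounded $t$, the transition density is at least $C^{-1}t^{-d/2}e^{-C|x-y|^2/t}$ \cite{Aro}. Hence $\p_{x_n}(T_{A_n}\le\rho_n^2)\ge c_6$. Dynkin's formula, applied to a $C^2$ minorant of $g$ with compact support that equals $g$ on $\Gamma$, shows that $v-P_tv\le Ct$ on $\Gamma$. So \eqref{eq:local} and \eqref{eq:cvxlow} give
\begin{equation}\label{eq:cvx}
c_5\eta_n^2\le D_n\le C\rho_n^2\le C\eta_n^2 .
\end{equation}

Let $U_n=\operatorname{vol}(\Gamma+B(0,2R))-\operatorname{vol}(A_n+B(0,2R))$. Steiner's formula gives $0\le U_n\le C\eta_n$. The ball $B(x_n,2R)$ extends beyond a supporting hyperplane of $A_n+B(0,2R)$ by a cap of height $\rho_n$. With \eqref{eq:cvx}, this yields
\[
U_n-U_{n+1}\ge c_7\eta_n^{(d+1)/2}.
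\]
Thus at most $Ct^{-(d-1)/2}$ indices satisfy $t<\eta_n\le2t$. Summing over dyadic $t$ proves the rate for $\eta_n$, and \eqref{eq:cvx} gives the rate for $D_n$.

Finally, let $\Gamma$ be a ball, and let a polytope in $\Gamma$ with $n$ vertices have Hausdorff distance $\eta$ from it. Each tangent hyperplane of $\Gamma$ is within $\eta$ of some vertex. One vertex serves a set of normal directions of measure $O(\eta^{(d-1)/2})$. Hence $\eta\ge c_8n^{-2/(d-1)}$, and the proof of \eqref{eq:cvxlow} applies to this polytope.
\end{proof}

\section{General Case}\label{sec:general}

Without Assumption A, near-maximizers need not lie in $\Gamma$. They can still be used, because the losses caused by adjoining them do not accumulate.

\begin{proposition}\label{prop:general}
Let $X$ be any Hunt process, let $g\ge0$ be bounded and continuous, and let $\eps>0$. Put $A_0=\emptyset$, and while $D_n>\eps$ put
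\[
A_{n+1}=A_n\cup\{e_n\ge D_n-\eps\}.
\]
The recursion ends at an index $N\le\|g\|/\eps$. We have $A_N\subset\{v-g\le\eps\}$ and $\|v-H_{A_N}g\|\le\eps$.
\end{proposition}

\begin{proof}
Suppose that $\ell(A_n)\le\eps<D_n$. Lemma \ref{lem:gap} gives $v\le H_{A_n}g+D_n$, that is, $v-g\le D_n-e_n$. So $v-g\le\eps$ at every new point, and $\ell(A_{n+1})\le\eps$.

By \eqref{eq:harm}, $e_{n+1}=e_n-H_{A_{n+1}}e_n$. Since $e_n\ge0$ on $A_{n+1}$, it follows that $e_{n+1}\le e_n$. Also $e_{n+1}=0$ on $A_{n+1}$. Therefore $0\le D_{n+1}\le D_n-\eps$. As $D_0=\|g\|$, this bounds $N$. At the end both $D_N$ and $\ell(A_N)$ are at most $\eps$, and Lemma \ref{lem:gap} applies once more.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Basket Puts and the Examples of Egami and Koike}
Let $\psi$ be smooth and nondecreasing, with $\psi(u)=u$ for $u\ge0$ and $\psi$ constant on $(-\infty,-1]$. The basket put $g(x)=(k-\sum_ie^{x_i})^+$ is the positive part of $\psi(k-\sum_ie^{x_i})\in C_b^3(\R^d)$. Proposition \ref{prop:main} and Corollary \ref{cor:finite} thus give inner approximations of its exercise region in every exponential L\'evy model. This covers the discounted perpetual option and the option with finite maturity.

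For the Kou process and the two-peak reward of \cite[Section 5.1]{EK}, Corollary \ref{cor:levy} gives $D_n=O(n^{-2})$. With a positive discount rate and one point per step, this is the exact order.

The example of \cite[Section 5.3]{EK} has $g(x,y)=(k-a_1x^2-a_2y^2)^+$ and a planar Brownian motion, whose correlation we take in $(-1,1)$. The region $\Gamma$ is convex \cite[Proposition A.1]{EK}. Since $v>0$, it is a compact subset of $\{g>0\}$, where $(q-\mathcal L)g=qg+a_1+a_2>0$. Proposition \ref{prop:main}(i) with $A=\emptyset$ supplies an initial ball. Corollary \ref{cor:convex} then gives $D_n=O(n^{-4})$. If $a_1=a_2$ and the correlation is zero, then $\Gamma$ is a disc and this order is optimal among polygons.

\subsection{The Cubic Tolerance Is Sharp}
Let $Y$ be a real Brownian motion and $q=1$. Take smooth functions $\chi,\varphi:\R\to[0,1]$ with compact support, such that $\chi=1$ on $[-1,1]$, $\varphi(0)=1$, and $\varphi=0$ outside $(-1,1)$. For $0<c\le1/2$, let
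\[
g(x)=c\chi(x)-2c^3\varphi(x/c).
\]
These rewards are nonnegative and uniformly bounded in $C_b^3$, so one constant $F$ serves them all. We have $D(\emptyset)=c$ and $e_\emptyset(0)=c-2c^3$. Starting at $0$ and waiting until $|Y|=c$ earns $c\,\E[e^{-\tau_c}]\ge c(1-c^2)>g(0)$. So $0\notin\Gamma$. In Proposition \ref{prop:main}, the tolerance $\kappa c^3$ therefore cannot be replaced by $2c^3$, nor by any fixed positive multiple of a lower power of $c$.

\subsection{Regularity of the Closure Is Not Enough}\label{sec:counter}
We show that the hypotheses of \cite[Proposition 3.1]{EK}, as printed, do not imply $D(A_\infty)=0$. The facts on Riesz potentials used here are in \cite{Lan}.

Let $X$ be the symmetric $\frac12$-stable process on $\R$, which is transient and strong Feller. Let $g$ be the potential of the standard normal density $\varphi$. Then $g$ is excessive, real analytic and vanishes at infinity. In particular $\Gamma=\R$.

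Let $A$ be a finite union of nondegenerate compact intervals. Every point of $A$ is regular for $A$, and $H_Ag$ is the potential of a finite measure on $A$. So $e_A$ is upper semicontinuous, and analytic off $A$. Suppose $D(A)>0$. Then $\arg\max e_A$ is a nonempty compact subset of $\R\setminus A$. If it were infinite, $e_A$ would equal $D(A)$ on a whole component of $\R\setminus A$. This contradicts upper semicontinuity at an endpoint, or decay at infinity. Hence $\arg\max e_A$ is finite.

For a compact interval $I$ with equilibrium measure $\mu_I$,
\[
m(I):=\|g\|\int\varphi(x)\,\p_x(T_I<\infty)\,dx=\|g\|\int g\,d\mu_I\le C|I|^{1/2}.
\]
Put $M=\int g\varphi\,dx>0$ and $A_0=\emptyset$. To form $A_{n+1}$, adjoin compact intervals centered at the points of $\arg\max e_n$ and at the $n$th term of an enumeration of $\mathbb Q$. Take them so short that their values $m(I)$ sum to at most $2^{-n-2}M$. Then, for all $n\le\infty$,
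\[
D(A_n)\ge\int\varphi\,(g-H_{A_n}g)\,dx\ge M/2 .
\]
In particular the construction continues indefinitely. Since $\overline{A_\infty}=\R$, the sequence $(A_n)_{n\ge1}$ satisfies all the hypotheses, yet $D(A_\infty)>0$.

The proof in \cite{EK} uses $H_{A_\infty}g=g$ on $\overline{A_\infty}$. This holds if the points of $\overline{A_\infty}$ are assumed regular for $A_\infty$ itself.

\appendix
\section{Hitting estimates for L\'evy processes}

\begin{proposition}\label{prop:app}
For a real L\'evy process satisfying \eqref{eq:psi} and killed at rate $q\ge0$, every point is regular for itself, and \eqref{eq:hit} holds with $\gamma=1$.
\end{proposition}

\begin{proof}
Only times up to $2$ occur in the final bounds, so killing costs at most a factor $e^{-2q}$. We may therefore take $q=0$. Uniformly in $\lambda\ge1$ and $\xi\in\R$, both $\operatorname{Re}(\lambda+\Psi(\xi))$ and $|\lambda+\Psi(\xi)|$ are comparable to $\lambda+|\xi|^\alpha$. So the resolvent has the bounded continuous density
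\[
u^\lambda(y)=\frac1{2\pi}\int\frac{e^{-i\xi y}}{\lambda+\Psi(\xi)}\,d\xi,\qquad\text{and}\qquad u^\lambda(0)\ge c_9\lambda^{1/\alpha-1}.
\]
When such a density exists, points are regular and $\E_0[e^{-\lambda T_{\{y\}}}]=u^\lambda(y)/u^\lambda(0)$ \cite[Section II.5]{Ber}. A change of variables gives
\[
1-\frac{u^\lambda(y)}{u^\lambda(0)}\le C\int\frac{\min\{2,\lambda^{1/\alpha}|y\xi|\}}{1+|\xi|^\alpha}\,d\xi .
\]
By dominated convergence, there is $\theta>0$ such that this is at most $1/2$ whenever $\lambda^{1/\alpha}|y|\le\theta$.

Put $r_0=\theta/2$. For $|y|\le r\le r_0$, take $\lambda=(\theta/r)^\alpha$. Then $\p_0(T_{\{y\}}\le2/\lambda)\ge\frac12-e^{-2}$, which is the first bound in \eqref{eq:hit}. For an interval $I\subset[-\theta,\theta]$, the Markov property at time $1$ and the inequality $u^1\le u^1(0)$ give
\[
\E_0\int_0^1\mathbf 1_I(X_t)\,dt\ge\int_Iu^1(y)\,dy-e^{-1}u^1(0)|I|\ge\Bigl(\frac12-e^{-1}\Bigr)u^1(0)|I| .
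\]
This is the second bound.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Aro} D. G. Aronson, Non-negative solutions of linear parabolic equations, \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968).
\bibitem{Ber} J. Bertoin, \emph{L\'evy Processes}, Cambridge University Press, 1996.
\bibitem{BG} R. M. Blumenthal and R. K. Getoor, \emph{Markov Processes and Potential Theory}, Academic Press, 1968.
\bibitem{EK} M. Egami and T. Koike, A dual characterization and algorithm of general optimal stopping, arXiv:2610.09669.
\bibitem{ElK} N. El Karoui, Les aspects probabilistes du contr\^ole stochastique, in \emph{Lecture Notes in Math.} 876, Springer, 1981.
\bibitem{GC} D. A. Goldberg and Y. Chen, Polynomial time algorithm for optimal stopping with fixed accuracy, arXiv:1807.02227.
\bibitem{Kam} G. K. Kamenev, Efficient algorithms for approximation of nonsmooth convex bodies, \emph{Comput. Math. Math. Phys.} 39 (1999).
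\bibitem{Lan} N. S. Landkof, \emph{Foundations of Modern Potential Theory}, Springer, 1972.
\bibitem{Mor} J. Moriarty, Iterated harmonic envelopes for multidimensional optimal stopping, arXiv:2505.09725, version of November 2026.
\bibitem{NSV} R. H. Nochetto, K. G. Siebert and A. Veeser, Fully localized a posteriori error estimators and barrier sets for contact problems, \emph{SIAM J. Numer. Anal.} 42 (2005).
\bibitem{Pru} W. E. Pruitt, The growth of random walks and L\'evy processes, \emph{Ann. Probab.} 9 (1981).
\bibitem{Rote} G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, \emph{Computing} 48 (1992).
\bibitem{SWH} G. Santin, T. Wenzel and B. Haasdonk, On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces, arXiv:2307.09811.
\bibitem{SS} S. Serfaty and J. Serra, Quantitative stability of the free boundary in the obstacle problem, arXiv:1708.01490.
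\bibitem{Shi} A. N. Shiryaev, \emph{Optimal Stopping Rules}, Springer, 2008.
\bibitem{WZ} Z. Wang and Z. Zhou, Increasing-cap policy iteration for multidimensional optimal stopping, arXiv:2612.36162.
\bibitem{Whi} P. Whittle, Multi-armed bandits and the Gittins index, \emph{J. Roy. Statist. Soc. Ser. B} 42 (1980).
\end{thebibliography}

\end{document}
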